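# Minimum $L^2$-distance estimators for non-normalized log-concave models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betsch, Ebner and Klar estimate finitely many parameters of a non-normalized density on the positive half axis by minimizing a weighted norm of an empirical Stein identity. We ask what happens when their $L^2$-criterion is minimized over the whole log-concave class. This is a strictly convex quadratic program with no normalization constant, penalty or bandwidth. For a simple scale-equivariant weight, we prove that its solution attains the minimax rates $n^{-2/5}$ in total variation and $n^{-1/2}$ in Kolmogorov distance, uniformly over all log-concave densities. It adapts to log-densities with $k$ affine pieces at the rate $\sqrt{k/n}$, without logarithmic factors. Its worst-case squared Hellinger risk, however, is of exact order $n^{-1/2}$, while the minimax order is $n^{-4/5}$. The main tool is a Marshall-type inequality that holds for every log-concave truth.

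## 1 Introduction

A statistical model is often specified only through its score $p'/p$, and several methods fit such a model without computing its normalization constant. Among them are score matching [Hyvärinen (2005)], minimum Stein discrepancy estimation [Barp et al. (2019)] and Stein's method of moments [Ebner et al. (2023); see also Nagai and Yano (2026)]. Their theory is mostly parametric. In infinite-dimensional models, score matching is combined with a penalty [Cox (1985), Sriperumbudur et al. (2017)]. Log-concavity is a natural candidate for replacing the penalty, since it says exactly that the score is monotone, and it suffices to regularize maximum likelihood [Dümbgen and Rufibach (2009)]. It does not suffice for score matching, as Lewis et al. (2025) point out: the criterion contains the derivative of the score at the observations, and it is unbounded below over monotone scores. Accordingly, Feng et al. (2024) start from a kernel estimator, and Lewis et al. (2025) from a multiscale confidence band.

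The criterion of Betsch, Ebner and Klar (2021), which rests on a characterization by Betsch and Ebner (2021), is different. It is non-negative, and it depends on the score only through its values at the observations. This suggests the question of the present paper: *does their estimator need a parametric model at all, or is log-concavity enough?* Let $\widehat p$ minimize their $L^2$-criterion over the log-concave class, with weight $e^{-at}$ and $a$ the reciprocal of the largest observation. We prove that, with suprema over all log-concave densities on $(0,\infty)$,
$$
\sup_p \mathbb E\|\widehat P-P\|_\infty\asymp n^{-1/2},\qquad
\sup_p \mathbb E\|\widehat p-p\|_1\asymp n^{-2/5},\qquad
\sup_p \mathbb E\,d_H^2(\widehat p,p)\asymp n^{-1/2}.
$$
Here capital letters denote distribution functions and $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The first two rates are minimax optimal [for the second, see Chapter 15 of Devroye and Lugosi (2001) and Chan et al. (2014)]. The third is slower than the minimax rate $n^{-4/5}$ of Kim and Samworth (2016). If $\log p$ has $k$ affine pieces, the $L^1$-risk is at most $C\sqrt{k/n}$.

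The closest results concern other estimators. For maximum likelihood, Kim, Guntuboyina and Samworth (2018) obtain adaptation to $k$ pieces with an additional logarithmic factor. They also prove a Marshall inequality, for densities that are the product of an exponential and a concave function. Baraud, Halconruy and Maillard (2022) attain both of our total variation rates, together with robustness, by a min-max procedure over pairs of normalized densities. Chan et al. (2014) and Compton and Li (2026) design distances for total variation and Hellinger loss, respectively. Matsuda and Wong (2026) study the Wasserstein projection onto log-concave laws and give rates in Wasserstein distance. To our knowledge, no unpenalized Stein-type estimator was known to be minimax optimal over a shape-constrained class.

The usual argument for minimum distance estimators does not give our result, because two log-concave laws at Kolmogorov distance $n^{-1/2}$ can be $n^{-1/3}$ apart in total variation. We have to show that the fit does not amplify the *local* oscillations of the empirical process.

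We define the estimator in Section 2 and derive its optimality conditions in Section 3. Section 4 contains the Marshall-type inequality and Section 5 the upper bounds. The example in Section 6 gives the Hellinger lower bound, and Section 7 collects comments. Technical lemmas are proved in the appendices.

## 2 The new estimator

Let $\mathfrak L$ be the set of all log-concave densities on $(0,\infty)$. They need not be smooth and may vanish outside an interval. Let $\mathfrak L_k$ consist of those whose logarithm has at most $k$ affine pieces on the support. We observe an i.i.d. sample from $p\in\mathfrak L$, labelled so that $X_1<\dots<X_n$, and put $X_0=0$. The true and the empirical distribution function are $P$ and $F_n$, and the same symbols denote the corresponding measures.

We write $\operatorname{osc}_Bf=\sup_Bf-\inf_Bf$. The letters $C,c$ denote positive universal constants that may change from line to line. Since all our losses are bounded by $2$, we may assume that $n$ exceeds a universal constant.

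Let $\Theta$ be the set of continuous non-decreasing functions $u$ on $[0,\infty)$ with $\sup u>0$, and let $p_u(x)\propto\exp(-\int_0^xu)$, so that $u=-p_u'/p_u$. The process of Betsch, Ebner and Klar (2021) becomes
$$
\eta_n(t,u)=\frac1n\sum_{j=1}^nu(X_j)\min\{X_j,t\}-F_n(t).
$$
For a tuning parameter $a>0$, which may depend on the data, we take any measurable choice of
$$
\widehat u\in\arg\min\Big\{\int_0^\infty\eta_n(t,u)^2e^{-at}\,dt\ \Big|\ u\in\Theta\Big\},\qquad \widehat p=p_{\widehat u}. \tag{1}
$$
Put
$$
T(t)=\frac1n\sum_{j}\widehat u(X_j)\min\{X_j,t\},\qquad G(t)=T'(t)=\frac1n\sum_{j:X_j>t}\widehat u(X_j),\qquad r=T-F_n .
$$
As $\widehat u$ is monotone, $G=\widehat J(F_n)$ for a concave function $\widehat J$ on $[0,1]$ with $\widehat J(1)=0$.

The true score is not a useful competitor in (1), since it may have infinite variance and $p$ may jump. We use instead the density quantile function $J=p\circ P^{-1}$, with $J(0)=J(1)=0$. It is concave [Proposition A.1 of Bobkov (1996)], a fact that is also central in Feng et al. (2024) and Lewis et al. (2025). Define
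$$
T_0(t)=\int_0^tJ(F_n(x))\,dx,\qquad Z=F_n-T_0,\qquad \Delta=T-T_0=r+Z .
$$
Then $T_0(t)=n^{-1}\sum_ju_j^0\min\{X_j,t\}$, where $u_j^0=n\big(J(\frac{j-1}n)-J(\frac jn)\big)$ is non-decreasing in $j$. Finally, let
$$
\xi=\int_0^1\frac{|F_n(P^{-1}(v))-v|}{\min\{v,1-v\}}\,dv .
$$
The numerator has expectation at most $\sqrt{v(1-v)/n}$, so $\mathbb E\xi\le Cn^{-1/2}$.

**Lemma 2.1.** *Let $\widetilde J$ be concave on $[0,1]$ with $0\le\widetilde J\le J$, and put $\varepsilon(\widetilde J)=\int_0^1(1-\widetilde J/J)$. Then $\|\widetilde J(F_n)-p\|_1\le\xi+\varepsilon(\widetilde J)$. In particular, $T_0-P$ has total variation at most $\xi$.*

**Proof.** Comparing slopes of chords gives
$$
|\widetilde J(s)-\widetilde J(v)|\le\frac{\widetilde J(v)\,|s-v|}{\min\{v,1-v\}},\qquad s\in[0,1],\ v\in(0,1). \tag{2}
$$
The function $\widetilde J(F_n)$ vanishes outside the support of $p$. Substituting $v=P(x)$ therefore turns the norm into $\int_0^1|\widetilde J(F_n(P^{-1}(v)))-J(v)|/J(v)\,dv$, and (2) gives the claim. ∎

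## 3 Existence and optimality conditions

**Lemma 3.1.** *Minimizers in (1) exist. They are the continuous non-decreasing interpolants of the unique solution of a strictly convex quadratic program over $\{u_1\le\dots\le u_n\}$.*

**Proof.** The criterion depends only on the values $u_j=u(X_j)$. It is a strictly convex quadratic in them, because the functions $\min\{X_j,\cdot\}$ are linearly independent. If $u_n\le0$, then $\eta_n\le-F_n$, and a small positive constant does strictly better. So the solution has $u_n>0$, and its interpolants belong to $\Theta$. ∎

All results below hold for every choice of interpolant.

Since $\eta_n(\cdot,u)$ is constant on $[X_n,\infty)$, we may redistribute the weight there. Put $b=2X_n+1/a$ and
$$
w(t)=e^{-at}\ \text{ on }[0,X_n],\qquad w(t)=\frac{e^{-aX_n}}{1+aX_n}\ \text{ on }(X_n,b].
$$
The criterion equals $\int_0^b\eta_n^2w$. Moreover, $\int_0^bw=1/a$ and $e^{-2aX_n}\le w\le1$.

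As is customary under shape constraints [cf. Groeneboom, Jongbloed and Wellner (2001)], we express optimality through an integrated residual. Let
$$
g(x)=\int_0^b\min\{x,t\}\,r(t)w(t)\,dt,\qquad\text{so that}\quad g(0)=g'(b)=0,\quad g''=-rw .
$$
The derivative of the criterion with respect to $u_j$ is $2g(X_j)/n$. Hence $\sum_{j\ge l}g(X_j)\ge0$ for every $l$, with equality if $l=1$ or $\widehat u(X_l)>\widehat u(X_{l-1})$. Call such an index $l$ *active*. Comparing neighbouring sums shows that
$$
\sum_{j\ge l}g(X_j)=0\quad\text{and}\quad g(X_{l-1})\ge0\ge g(X_l)\qquad\text{for active }l. \tag{3}
$$

For each active $l$ we can thus choose a zero of $g$ in $[X_{l-1},X_l]$ at which $g'\le0$. For $l=1$ we choose the point $0$ if $g'(0)\le0$. Let $\tau_0<\dots<\tau_m$ be the distinct points chosen, and put
$$
\tau_{m+1}=b,\qquad I_i=[\tau_i,\tau_{i+1}],\qquad \lambda_i=-g'(\tau_i)\ge0 .
$$
Note that $\lambda_{m+1}=0$. Let $\nu_i$ be the restriction of $F_n$ to the interior of $I_i$, and let $N_i(t)=\int(x-t)_+\,d\nu_i(x)$. The measure $\nu_m$ is supported in the left half of $I_m$. Define
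$$
V_i=\operatorname{span}\{1,t,N_i\}\quad(i<m),\qquad V_m=\operatorname{span}\{1,N_m\}.
$$

**Lemma 3.2.** *For $0\le i\le m$ the following hold.*

1. *$\lambda_i\le\|Z\|_\infty/a$, and $\int_{I_i}rvw=\lambda_{i+1}v(\tau_{i+1})-\lambda_iv(\tau_i)$ for all $v\in V_i$.*
2. *In the interior of $I_i$, $\Delta''=\theta\nu_i$ for a non-decreasing function $\theta$.*
3. *$r(\tau_0)\ge-1/n$, and $|r|\le|r(\tau_0)|+1/n$ on $[0,\tau_0]$.*
4. *Either $T$ is non-decreasing on $I_i$, or $i=0<m$, $\tau_0=0$ and $T$ is convex on $I_0$.*

**Proof.** Minimality gives $\int r^2w\le\int Z^2w$, so $|g'|\le\int|r|w\le\|Z\|_\infty/a$. Since $g$ vanishes at $\tau_0,\dots,\tau_m$, (3) gives $\int g\,d\nu_i=0$. Two integrations by parts now prove part 1; for $i=m$, use $v'(b)=0$.

Part 2 holds because $\Delta''=n^{-1}\sum_j(u_j^0-\widehat u(X_j))\delta_{X_j}$ and $\widehat u$ is constant on the support of $\nu_i$.

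On $[0,X_1]$ we have $T(t)=G(0)t$. If $\tau_0>0$, then $\int_0^{\tau_0}rw=g'(0)-g'(\tau_0)>0$, so $G(0)>0$. This proves part 3.

By concavity of $\widehat J$, either $G\ge0$, or $\{G<0\}=[0,t_0)$ with $t_0>0$. In the second case $\tau_0=0$ and $\widehat u(X_1)<0<\widehat u(X_n)$, so $m\ge1$ and $T$ is convex on $I_0$. Also $r<0$ on $(0,t_0]$, while $\int_{I_0}t\,rw\ge0$ by part 1. Hence $\tau_1>t_0$, which proves part 4. ∎

## 4 A Marshall-type inequality

Marshall (1970) bounded the error of a shape-constrained distribution function by that of $F_n$ [for later versions, see Dümbgen, Rufibach and Wellner (2007) and Kim, Guntuboyina and Samworth (2018)]. We need such a bound for sums of oscillations. We obtain it from a diagonally dominant system of inequalities at the points $\tau_i$. The idea comes from the theory of $L^2$-projections onto splines with arbitrary knots [see de Boor (1968) and Shadrin (2001)]. Here the spaces $V_i$ are random, and log-concavity is what makes the system dominant.

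Let $\Gamma$ be the Green function of $d^4/dx^4$ on $[0,1]$ with vanishing values and first derivatives at both ends. It is symmetric, and
$$
\Gamma(x,y)=\tfrac16x^2(1-y)^2(3y-x-2xy),\qquad x\le y .
$$
For a finite measure $\nu\neq0$ on $(0,1)$, put
$$
\beta_0=\int x(1-x)^2\,d\nu,\qquad\beta_1=\int x^2(1-x)\,d\nu,\qquad\gamma=\iint\Gamma\,d\nu\,d\nu .
$$
We call $\nu$ *regular* if $\beta_0\beta_1\le\frac{11}2\gamma$. A measure on another bounded interval is regular if its affine image on $(0,1)$ is. Put $\ell=(\log n)^8$.

**Lemma 4.1.** *There is an event $\Omega_n$ of probability at least $1-C/n$ on which the restriction of $F_n$ to any bounded open interval containing at least $\ell$ observations is regular.*

In the next two lemmas, $\nu\ne0$ is finitely supported in $(0,1)$, $N(t)=\int(x-t)_+d\nu(x)$, and $w$ is any weight on $[0,1]$ with $1/\kappa\le w\le1$. There are two cases:

- (a) $V=\operatorname{span}\{1,t,N\}$;
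- (b) $V=\operatorname{span}\{1,N\}$, and $\nu$ is supported in $(0,\frac12]$.

Let $\Pi f(s)=\int R(s,t)f(t)w(t)\,dt$ be the orthogonal projection onto $V$ in $L^2(w)$.

**Lemma 4.2.** *If $\nu$ is regular, then $\|\Pi f\|_\infty\le C\kappa^3\|f\|_\infty$ and $\|R(\cdot,0)\|_\infty\le C\kappa^3R(0,0)$. In case (a), also $\|R(\cdot,1)\|_\infty\le C\kappa^3R(1,1)$, and*
$$
\min\{R(0,0),R(1,1)\}\ge4,\qquad|R(0,1)|\le\tfrac72+C\kappa^3(\kappa-1).
$$

**Lemma 4.3.** *Let $\rho$ be continuous, with $\Pi\rho=0$ and $\rho''=\theta\nu$ for a non-decreasing $\theta$. In case (b), let $\rho$ be constant on $[\frac12,1]$. Then $\rho(0)\le0$. In case (a), $\rho(1)\ge0$ and $\|\rho\|_\infty\le3\kappa\max\{|\rho(0)|,|\rho(1)|\}$. In case (b), $\|\rho\|_\infty\le3\kappa^2|\rho(0)|$.*

These lemmas are proved in Appendix A. By a *partition* we mean a finite cover of $[0,\infty)$ by non-degenerate closed intervals with disjoint interiors.

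**Theorem 4.4.** [Marshall-type inequality] *Let $p\in\mathfrak L$ and $A\ge1$. On $\Omega_n\cap\{aX_n\le A\}$, every partition $\mathcal B$ into at most $n^{1/3}$ intervals satisfies*
$$
\sum_{B\in\mathcal B}\operatorname{osc}_B(T-P)\le C\sum_{B\in\mathcal B}\operatorname{osc}_B(F_n-P)+\zeta,
$$
*where $\zeta=Ce^{CA}\big(\|F_n-P\|_\infty+\xi+n^{-1/2}\big)$.*

**Proof.** Let $\kappa_i\le e^{2A}$ be the ratio of the supremum and the infimum of $w$ on $I_i$, and put $\vartheta=15/16$. Fix a universal $\kappa_*\in(1,2]$ such that the last bound in Lemma 4.2 is at most $15/4$ for $\kappa\le\kappa_*$. Call $i$ *exceptional* if $i=m$ or $\kappa_i>\kappa_*$, and *ordinary* otherwise.

For $i<m$ we have $\kappa_i=e^{a|I_i|}$. So an exceptional $i<m$ has $|I_i|\ge c/a$, and there are at most $CA$ exceptional indices. Put $z_i=\operatorname{osc}_{I_i}Z+2\ell/n$ and, with $C$ large enough,
$$
s_i=Cz_i\quad(i\text{ ordinary}),\qquad s_i=Ce^{CA}(\|Z\|_\infty+\ell/n)\quad(i\text{ exceptional}).
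$$

*Step 1: a single interval.* We show that there are $x_i,y_i\ge0$, with $y_m=0$, such that
$$
r(\tau_i)\le-x_i+\vartheta y_i+s_i, \tag{4}
$$
$$
r(\tau_{i+1})\ge y_i-\vartheta x_i-s_i\qquad(i<m), \tag{5}
$$
$$
\sup_{I_i}|r|\le C\kappa_i^C\big(x_i+y_i+s_i+|r(\tau_i)|+|r(\tau_{i+1})|\,\mathbf 1\{i<m\}\big). \tag{6}
$$

Suppose first that $\nu_i$ has at least $\ell$ atoms, so that it is regular. Let $\Pi_i$ be the projection onto $V_i$ in $L^2(I_i,w)$, with kernel $R_i$. Lemmas 4.2 and 4.3 apply after rescaling, and $R_i$ is the rescaled kernel divided by $|I_i|\sup_{I_i}w$. By Lemma 3.2(1),
$$
r=\lambda_{i+1}R_i(\cdot,\tau_{i+1})-\lambda_iR_i(\cdot,\tau_i)+\rho-(Z-\Pi_iZ),\qquad\rho=\Delta-\Pi_i\Delta . \tag{7}
$$
Since $V_i$ contains the constants, $|Z-\Pi_iZ|\le C\kappa_i^3z_i$. By Lemma 3.2(2), $\rho$ satisfies the assumptions of Lemma 4.3.

Put $x_i=\lambda_iR_i(\tau_i,\tau_i)$ and $y_i=\lambda_{i+1}R_i(\tau_{i+1},\tau_{i+1})$. Evaluate (7) at the endpoints and use the signs of $\rho$ there. This gives (4) and (5) once the terms containing $R_i(\tau_i,\tau_{i+1})$ are bounded:

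- If $i$ is ordinary, $|R_i(\tau_i,\tau_{i+1})|$ is at most $\vartheta$ times either diagonal value.
- If $i<m$ is exceptional, it is at most $Ce^{CA}a$. Since $\lambda_i,\lambda_{i+1}\le\|Z\|_\infty/a$, these terms are absorbed in $s_i$.
- If $i=m$, only (4) is needed, and $\lambda_{m+1}=0$.

For (6), the first two terms of (7) are bounded by $C\kappa_i^3(x_i+y_i)$. Hence (7) bounds the endpoint values of $\rho$, and Lemma 4.3 bounds $\rho$ on all of $I_i$.

Now suppose that $\nu_i$ has fewer than $\ell$ atoms, and put $x_i=y_i=0$. If $T$ is non-decreasing on $I_i$, then $r(\tau_i)-z_i\le r\le r(\tau_{i+1})+z_i$ there. For $i<m$, Lemma 3.2(1) with $v=\tau_{i+1}-t$ and $v=t-\tau_i$ shows that $r$ takes a non-positive and a non-negative value. This gives (4)–(6). For $i=m$, the choice $v=1$ gives $\int_{I_m}rw\le0$, and hence (4). As $r=r(b)$ on the right half of $I_m$, it also gives $r(b)\le\kappa_m(|r(\tau_m)|+z_m)$, and hence (6).

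In the remaining case of Lemma 3.2(4), $T$ is convex on $[0,\tau_1]$, $T(0)=r(0)=0$, and $\int_{I_0}tTw\ge\int_{I_0}t\,rw\ge0$. Thus $T(\tau_1)\ge0$. With $D=-\min_{I_0}T$, convexity gives $T(\tau_1x)\le T(\tau_1)-D\min\{x,1-x\}$ on $[0,1]$. Integrating against $xw(\tau_1x)$ yields $D\le4\kappa_0T(\tau_1)$. Since $|r-T|\le z_0$ on $I_0$, (4)–(6) follow.

*Step 2: decay along the intervals.* Put $x_{-1}=y_{-1}=0$ and $s_{-1}=1/n$, so that (5) also holds for $i=-1$. For $0\le i\le m$, let $\alpha_i=y_{i-1}+x_i$. The two bounds on $r(\tau_i)$ give
$$
\alpha_i\le\vartheta(x_{i-1}+y_i)+s_{i-1}+s_i=\vartheta(W\alpha)_i+s_{i-1}+s_i .
$$
Here $W_{i,i-1}=x_{i-1}/\alpha_{i-1}$ and $W_{i,i+1}=y_i/\alpha_{i+1}$, with $0/0=0$, and all other entries vanish. The matrix $W$ is non-negative, with column sums at most one. So $(W^l)_{ij}\le\mathbf 1\{|i-j|\le l\}$, and iteration yields
$$
\alpha_i\le CS_i,\qquad S_i=\sum_{j=0}^m\vartheta^{|i-j|}s_j .
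$$
By (4) and (5), $|r(\tau_i)|\le CS_i$. By (6), $\sup_{I_i}|r|\le C\kappa_i^CS_i$.

Extend $I_0$ to the left up to $0$, and $I_m$ to the right up to $\infty$. By Lemma 3.2(3) the last bound persists, and $\operatorname{osc}_{I_0}Z$ grows by at most $1/n$. The function $\Delta=r+Z$ is linear on $[0,\tau_0]$, so by Lemma 3.2(2) it has at most four monotone pieces on each $I_i$. Its total variation on $I_i$ is therefore also at most $C\kappa_i^CS_i$.

*Step 3: summation.* In each $B\in\mathcal B$ choose a maximum point and a minimum point of $\Delta$, and assign to each point an interval $I_i$ containing it. Let $\mathcal I$ be the set of indices used, so that $|\mathcal I|\le2|\mathcal B|$.

Those $B$ whose two points are both assigned to $I_i$ contribute, together, at most the total variation of $\Delta$ on $I_i$. For any other $B$, with indices $i\ne i'$, we use
$$
\operatorname{osc}_B\Delta\le\sup_{I_i}|r|+\sup_{I_{i'}}|r|+\operatorname{osc}_BZ .
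$$
Such a $B$ contains an endpoint of $I_i$, so each $i$ occurs in this way at most four times. Hence
$$
\sum_B\operatorname{osc}_B\Delta\le\sum_B\operatorname{osc}_BZ+C\sum_{i\in\mathcal I}\kappa_i^CS_i .
$$
In the last sum, the terms involving an exceptional index and the summands $2\ell/n$ contribute at most $Ce^{CA}(\|Z\|_\infty+|\mathcal B|\ell/n)$. The rest is at most
$$
C\sum_{d\in\mathbb Z}\vartheta^{|d|}\sum_{i\in\mathcal I}\operatorname{osc}_{I_{i+d}}Z
\le C\sum_B\operatorname{osc}_BZ\sum_{d\in\mathbb Z}\vartheta^{|d|}\,\#\{i\in\mathcal I:I_{i+d}\cap B\ne\emptyset\},
$$
where indices outside $\{0,\dots,m\}$ are omitted.

The $j$ with $I_j\cap B\neq\emptyset$ are consecutive integers, and at most six of them lie in $\mathcal I$. Indeed, at most four of these $I_j$ contain an endpoint of $B$, and the others can only be assigned to the two points chosen in $B$. The count above is thus at most $|d|+6$, and
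$$
\sum_B\operatorname{osc}_B\Delta\le C\sum_B\operatorname{osc}_BZ+Ce^{CA}\big(\|Z\|_\infty+n^{-1/2}\big).
$$
Finally, $T-P$ differs from $\Delta$, and $F_n-P$ differs from $Z$, by the function $T_0-P$. Lemma 2.1 completes the proof. ∎

## 5 Rates of convergence

We need two deterministic facts, which are proved in Appendix B. Approximation results like the first are standard [cf. Chan et al. (2014) and Baraud, Halconruy and Maillard (2022)]. For comparisons of metrics related to the second, see Meckes and Meckes (2014).

**Lemma 5.1.** *For each $k\ge1$ there is a concave $\widetilde J$ with $0\le\widetilde J\le J$, at most $Ck$ affine pieces, and $\varepsilon(\widetilde J)\le Ck^{-2}$.*

**Lemma 5.2.** *All $p,q\in\mathfrak L$ satisfy $d_H^2(p,q)\le C\|P-Q\|_\infty$.*

**Theorem 5.3.** [Rates of convergence] *Let $p\in\mathfrak L$ and $A\ge1$, let $a>0$ be any data-dependent tuning parameter, and put $\epsilon_n=Ce^{CA}n^{-1/2}+C\,\mathbb P(aX_n>A)$. Then*

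1. *$\mathbb E\|\widehat P-P\|_\infty\le\epsilon_n$ and $\mathbb E\,d_H^2(\widehat p,p)\le\epsilon_n$;*
2. *$\mathbb E\|\widehat p-p\|_1\le Cn^{-2/5}+\epsilon_n$;*
3. *$\mathbb E\|\widehat p-p\|_1\le C\sqrt{k/n}+\epsilon_n$ if $p\in\mathfrak L_k$.*

**Proof.** The losses are bounded, so we may work on $\Omega'=\Omega_n\cap\{aX_n\le A\}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb E\zeta\le Ce^{CA}n^{-1/2}$.

*Step 1: the function $G$.* We count sign changes, as in Chan et al. (2014). Let $\widetilde J$ be as in Lemma 2.1, with $k\le Cn^{1/5}$ affine pieces on $(0,1)$. On each piece, $\widehat J-\widetilde J$ is concave. So there is a partition $\mathcal B$ into at most $3k+2$ intervals, in the interior of each of which $G-\widetilde J(F_n)$ does not change sign. Consequently,
$$
\|G-p\|_1\le\sum_{B\in\mathcal B}\operatorname{osc}_B(T-P)+2\|\widetilde J(F_n)-p\|_1 .
$$
The sum $\sum_B\operatorname{osc}_B(F_n-P)$ is at most $2\sup_U|F_n(U)-P(U)|$, where $U$ ranges over unions of at most $3k+2$ intervals. For a class of Vapnik–Chervonenkis dimension $d$, such a supremum has expectation at most $C\sqrt{d/n}$ [Chapters 3 and 4 of Devroye and Lugosi (2001)]. Here $d=6k+4$. Theorem 4.4 and Lemma 2.1 give
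$$
\mathbb E\big[\|G-p\|_1\mathbf 1_{\Omega'}\big]\le C\sqrt{k/n}+2\varepsilon(\widetilde J)+Ce^{CA}n^{-1/2}. \tag{8}
$$

*Step 2: a bound on $\widehat u$.* The quantiles of $P$ at the levels $2^{-l}$ and $1-2^{-l}$, $l\ge1$, cut the support into consecutive closed *blocks* $B_j$, $j\in\mathbb Z$, of mass $\pi_j$ and length $L_j$. By (2), $p$ varies by at most a factor of two on each block. Adjacent blocks therefore have comparable lengths, and their masses differ by at most a factor of two.

Put $\omega=\sum_j\operatorname{osc}_{B_j}(F_n-P)$. Conditioning on the number of observations in $B_j$ and applying the Dvoretzky–Kiefer–Wolfowitz inequality shows that the $j$th term has expectation at most $C\sqrt{\pi_j/n}$. Hence $\mathbb E\omega\le Cn^{-1/2}$. Theorem 4.4, with the trivial partition, gives
$$
\delta:=\|T-P\|_\infty+\omega+n^{-1/2}\le C(\zeta+\omega).
$$

Since $G$ changes sign at most once, $\int_B|G|\le P(B)+4\delta$ for every interval $B$. Call $B_j$ *central* if $\pi_j\ge8\delta$. There are at most $\log_2n$ central blocks. The complement of their union has mass at most $C\delta$ under each of $P$, $F_n$ and $|G|\,dt$.

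We claim that $|\widehat u|\le C/L_j$ on a central block $B_j$. Let $y\in B_j$ with $\widehat u(y)>0$. Choose $y'\in B_{j+1}$ and $y''\in B_{j+3}$ at which $|G|\le C\pi_j/L_j$. Since $F_n(B_{j+2})\ge\pi_j/4-\delta\ge\pi_j/8$,
$$
\widehat u(y)\,\pi_j/8\le\int_{(y',y'']}\widehat u\,dF_n=G(y')-G(y'')\le C\pi_j/L_j .
$$
If $\widehat u(y)<0$, use the blocks to the left in the same way.

*Step 3: from $G$ to $\widehat p$.* We solve Stein's equation for the fitted density. For a Borel set $H$, put
$$
h=\mathbf 1_H-\widehat P(H),\qquad f(x)=\frac1{\widehat p(x)}\int_0^xh\,\widehat p=-\frac1{\widehat p(x)}\int_x^\infty h\,\widehat p,\qquad\varphi=\widehat uf .
$$
Then $f(0)=0$ and $f'=h+\varphi$. Monotonicity of $\widehat u$ gives $|\varphi|\le1$: use the first formula for $f$ where $\widehat u<0$, and the second where $\widehat u>0$. Thus $|f'|\le2$. By Fubini's theorem, $\int f'G\,dt=\int\varphi\,dF_n$, and so
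$$
P(H)-\widehat P(H)=\int f'\,(p-G)\,dt+\int\varphi\,d(F_n-P). \tag{9}
$$

On a central block, let $U=\max_{B_j}|\widehat u|$. If $U>0$, then $|f|\le1/U$ at a point where this maximum is attained, so $|f|\le1/U+2L_j$ on $B_j$. The total variation of $\varphi$ on $B_j$ is therefore at most $2+6UL_j\le C$. Integrating by parts on each central block, and using the mass bounds elsewhere, shows that the last integral in (9) is at most $C\delta$ in absolute value. Hence
$$
\|\widehat p-p\|_1\le4\|G-p\|_1+C\delta .
$$

Part 2 follows from (8) and Lemma 5.1 with $k=\lceil n^{1/5}\rceil$. If $p\in\mathfrak L_k$, then $J$ has at most $k$ affine pieces on $(0,1)$. So part 3 follows from (8) with $\widetilde J=J$ if $k\le n^{1/5}$, and from part 2 otherwise.

If $H=(0,t]$, then $f'$ also has total variation at most $C$ on each central block. By Theorem 4.4, the first integral in (9) is then bounded in absolute value by
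$$
C\delta+C\sum_{B_j\text{ central}}\operatorname{osc}_{B_j}(T-P)\le C(\zeta+\omega).
$$
Together with Lemma 5.2, this proves part 1. ∎

**Corollary 5.4.** *For $a=1/X_n$, Theorem 5.3 holds with $\epsilon_n=Cn^{-1/2}$. Moreover, there is a universal $c_0>0$ such that, for every fixed $a>0$, $\mathbb E\|\widehat p-p\|_1\le Cn^{-2/5}$ for all $p\in\mathfrak L$ with mean $\mu\le c_0/a$.*

**Proof.** For the first claim, take $A=1$. For the second, take $A=c\log n$ with $c$ so small that $e^{CA}\le n^{1/10}$. The function $1-P$ is log-concave, equals $1$ at $0$, and is at most $\frac12$ at $2\mu$. Hence $\mathbb P(aX_n>A)\le n2^{-A/(2a\mu)}\le1/n$ if $c_0$ is small enough. ∎

## 6 Example: A perturbed exponential distribution

The Hellinger bound in Theorem 5.3 cannot be improved. With probability bounded away from zero, the estimator overlooks a boundary layer that contains of the order of $\sqrt n$ observations. Let $Y,Y'$ be independent standard exponential variables. For $0<\sigma<1$, the sum $Y+\sigma Y'$ has the log-concave density
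$$
q_\sigma(x)=\frac{e^{-x}-e^{-x/\sigma}}{1-\sigma},\qquad x>0 .
$$

**Theorem 6.1.** *There are $\epsilon,a_0>0$ with the following property. If the sample is drawn from $q_\sigma$ with $\sigma=\epsilon n^{-1/2}$, and $\mathbb P(a\le a_0)\to1$, then*
$$
\liminf_{n\to\infty}\sqrt n\ \mathbb E\,d_H^2(\widehat p,q_\sigma)>0 .
$$
*This applies in particular to $a=1/X_n$.*

**Proof.** In this proof the sample $X_j=Y_j+\sigma Y_j'$ is not ordered. The norm $\|\cdot\|_2$ refers to Lebesgue measure, and $\|\cdot\|_a$, $\langle\cdot,\cdot\rangle_a$ refer to $e^{-at}dt$. Let $\overline X$ be the sample mean, $\overline N(t)=n^{-1}\sum_j(X_j-t)_+$, and
$$
r_0=\eta_n(\cdot,1/\overline X)=1-F_n-\overline N/\overline X .
$$
A superscript $Y$ denotes the same quantities for the sample $(Y_j)$.

*Step 1: the residual of the exponential fit.* In $L^2(0,\infty)$,
$$
\sqrt n\,r_0^Y(t)=n^{-1/2}\sum_j\big[\mathbf 1\{Y_j>t\}-(Y_j-t)_++(Y_j-1)e^{-t}\big]+o_{\mathbb P}(1).
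$$
By the central limit theorem in Hilbert space, this converges in law to a centred Gaussian element. Its covariance operator is injective. Indeed, if $v$ is in the kernel and $V(y)=\int_0^yv$, then
$$
V(y)-\int_0^yV+(y-1)\int_0^\infty v(t)e^{-t}dt=0\qquad\text{for all }y\ge0 .
$$
Setting $y=0$ shows that the last integral vanishes, and then $V'=V$ forces $v=0$. So the limit law charges every open ball.

Next, $F_n^Y-F_n$ is an average of the functions $\mathbf 1_{[Y_j,X_j)}$, which have mean $\sigma q_\sigma$ and expected squared norm $\sigma$. Also $\|\overline N-\overline N^Y\|_2\le\sigma n^{-1}\sum_jY_j'\sqrt{X_j}$ and $\overline X-\overline Y=\sigma\overline{Y'}$. Hence
$$
\sqrt n\,\|r_0-r_0^Y\|_2\le C\epsilon+o_{\mathbb P}(1).
$$

*Step 2: a dual element.* Let $g_1(x)=x(1-x)_+^3$, $g_2(x)=(x-1)_+^3(2-x)_+^3$ and
$$
g_*=c_ng_2-g_1,\qquad c_n=\frac{\sum_jg_1(X_j)}{\sum_jg_2(X_j)},\qquad r_*(t)=-n^{-1/2}g_*''(t)e^{at}.
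$$
The ratio $c_n$ is defined with probability tending to one, and it converges in probability to a constant that does not depend on $\epsilon$.

We have $\langle r_*,\min\{x,\cdot\}\rangle_a=n^{-1/2}g_*(x)$ and $\sum_jg_*(X_j)=0$. Since $g_*$ changes sign from negative to positive at $1$,
$$
\langle r_*,r-r_0\rangle_a=n^{-3/2}\sum_j\big(\widehat u(X_j)-\widehat u(1)\big)g_*(X_j)\ge0 .
$$
Minimality gives $\langle r,r-r_0\rangle_a\le0$. Subtracting and applying the Cauchy–Schwarz inequality, we obtain
$$
\sqrt n\,\|r-r_*\|_a\le\sqrt n\,\|r_0-r_*\|_a\le\|\sqrt n\,r_0+g_*''\|_2+(e^{2a}-1)\|g_*''\|_2 .
$$
By Step 1, if $\epsilon$ and $a_0$ are small, the right-hand side is at most $1/5$ on an event whose probability has a positive lower limit. We may also require on this event that $\|\overline N\|_2\le\overline X$, $\min_jX_j\le\sigma$ and $\max_jX_j\ge1$, since each holds with probability tending to one.

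*Step 3: the layer is missed.* On this event let $D=\sqrt n\,g-g_*$, considered on $[0,\max_jX_j]$. Then $D(0)=0$, $\|D''\|_2\le1/5$, and $\sum_jD(X_j)=0$ by (3). Taylor's formula gives $D'(0)\overline X=-\int\overline ND''$. Hence $|D'(0)|\le1/5$, and $|D'|\le2/5$ on $[0,1]$.

On $[0,\frac1{10}]$ we have $g_*'(x)=-(1-x)^2(1-4x)<-2/5$. So $g<0$ on $(0,\frac1{10}]$. By (3), $\widehat u$ is constant on $[\min_jX_j,\frac1{10}]$, and $\log\widehat p$ is affine on $[\sigma,2\sigma]$.

Finally, $q_\sigma(\sigma y)\to1-e^{-y}$ uniformly on $[1,2]$. The function $\sqrt{1-e^{-y}}$ has positive $L^2[1,2]$-distance from the log-affine functions, because a positive almost everywhere limit of such functions is log-affine. Thus $d_H^2(\widehat p,q_\sigma)\ge c\sigma$ on our event, for all large $n$. ∎

## 7 Notes and comments

The normalization constant enters only when $\widehat u$ is turned into $\widehat p$, and even this step can be skipped. By (8), the step function $G(t)=n^{-1}\sum_{X_j>t}\widehat u(X_j)$ estimates $p$ in $L^1$ at the same rates, in probability. It need not be a density itself.

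Log-concavity of the truth is used twice in Theorem 4.4. It makes the competitor $T_0$ feasible, and it gives $\beta_0\beta_1\le\frac{16}3\gamma$ on every interval (Lemma A.1). Our dominance argument works with any constant below $6$.

Several questions remain open. We have treated only the $L^2$-criterion, and only correctly specified models. We do not know whether the restriction on $a\mu$ in Corollary 5.4 can be relaxed to an arbitrary fixed bound, and we make no claim about the error of $\widehat u$ as a score estimator. The constants, particularly in Lemma 4.1, are large and say little about small samples.

## A Additional material for Section 4

**Lemma A.1.** *If $\nu$ has a log-concave density $f$ on $(0,1)$, then $\beta_0\beta_1\le\frac{16}3\gamma$.*

**Proof.** For $x<y$, put $Q=x(1-y)$ and $D=y-x$. As integrals over $\{x<y\}$ against $f(x)f(y)$, the quantities $\beta_0\beta_1$ and $\gamma$ have the integrands $Q(D+Q)(D+2Q)$ and $Q^2(D+\frac23Q)$. So $\frac{16}3\gamma-\beta_0\beta_1$ has the integrand
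$$
\Phi=\tfrac73Q^2\big(D+\tfrac23Q\big)-QD^2 .
$$
Fix the midpoint $s=(x+y)/2$. By symmetry we may assume $s\le\frac12$. Put $d=1-2s$ and $x=sz$ with $0<z<1$, so that $Q=sz(d+sz)$ and $D=2s(1-z)$.

The ratio $Q/D$ increases with $z$, so $\Phi$ changes sign once, from negative to positive. By log-concavity, $f(x)f(y)$ is non-decreasing in $z$. It is therefore enough to show that $\int_0^1\Phi\,dz\ge0$. We compute
$$
s^{-3}\!\int_0^1QD^2dz=\frac d3+\frac{2s}{15},\qquad s^{-3}\!\int_0^1Q^2D\,dz=\frac{d^2}6+\frac{ds}5+\frac{s^2}{15},
$$
$$
s^{-3}\!\int_0^1Q^3dz=\frac{d^3}4+\frac{3d^2s}5+\frac{ds^2}2+\frac{s^3}7 .
$$
Multiplying the first expression by $(d+2s)^2=1$ and the second by $d+2s=1$ gives
$$
s^{-3}\int_0^1\Phi\,dz=\tfrac49d^3+\tfrac{32}{45}d^2s\ge0 .\qquad∎
$$

**Proof of Lemma 4.1.** Let $\Omega_n$ be the event that $\min\{P(X_1),1-P(X_n)\}\ge n^{-2}$ and that all intervals $B$ satisfy
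$$
|F_n(B)-P(B)|\le C\Big(\sqrt{F_n(B)\log n/n}+\log n/n\Big).
$$
The second condition is the relative deviation inequality of Vapnik and Chervonenkis, and it holds with probability at least $1-1/n$ [Theorem 5.1 of Boucheron, Bousquet and Lugosi (2005)]. So $\mathbb P(\Omega_n)\ge1-3/n$. Since $J(v)\ge\min\{v,1-v\}\sup J$, on $\Omega_n$ we have $p\ge n^{-2}\sup p$ throughout $[X_1,X_n]$.

Let $I$ contain at least $\ell$ observations, and put $I'=I\cap[X_1,X_n]$. Let $\nu$ and $\mu$ be the restrictions of $F_n$ and $P$ to $I'$, regarded as measures on $I$. Then $\mu$ has a log-concave density, and for large $n$,
$$
\sup_B|\nu(B)-\mu(B)|\le C(\log n)^{-7/2}\mu(I).
$$

Let $\phi\ge0$ have a concave cube root on $I$, and put $\Lambda=2\log n$. For $x,y\in I'$, the point $x'=(1-1/\Lambda)x+y/\Lambda$ satisfies $p(x')\ge p(x)/e$ and $\phi(x')\ge\phi(y)/\Lambda^3$. Integrating over $x$ gives $\mu(I)\sup_{I'}\phi\le C\Lambda^3\int\phi\,d\mu$. The upper level sets of $\phi$ are intervals, so
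$$
\Big|\int\phi\,d\nu-\int\phi\,d\mu\Big|\le C(\log n)^{-1/2}\int\phi\,d\mu .
$$

After rescaling $I$ to $(0,1)$, this applies to $x(1-x)^2$, $x^2(1-x)$ and $\Gamma(\cdot,y)$. For the last function, note that it is $C^1$ and is a product of three non-negative affine functions on either side of $y$. Applying the bound once in each variable of $\Gamma$, we find that $\beta_0,\beta_1,\gamma$ for $\nu$ and for $\mu$ agree up to factors $1+O((\log n)^{-1/2})$. Since $\frac{16}3<\frac{11}2$, Lemma A.1 finishes the proof. ∎

**Proof of Lemma 4.2.** *Case (a).* Let $\Psi(t)=\int\partial_t^2\Gamma(t,x)\,d\nu(x)$. Then $\Psi-N$ is affine, $\Psi$ is orthogonal to the affine functions in $L^2(dt)$, and $\|\Psi\|_2^2=\gamma$. The function $\partial_t^2\Gamma(\cdot,x)$ is piecewise linear with integral zero. Its values at $0$, $x$ and $1$ are $x(1-x)^2$, $-2x^2(1-x)^2$ and $x^2(1-x)$. Hence
$$
\Psi(0)=\beta_0,\quad\Psi(1)=\beta_1,\quad\|\Psi\|_\infty\le\beta_0+\beta_1,\quad\|\Psi\|_1\le4\min\{\beta_0,\beta_1\}.
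$$
By regularity, $\|\Psi\|_\infty\|\Psi\|_1\le44\gamma$.

Let $\Pi_0$ be the $L^2(w)$-projection onto the affine functions. Its kernel $R_0$ is bounded by $4\kappa$. With $\Psi_w=\Psi-\Pi_0\Psi$,
$$
R(s,t)=R_0(s,t)+\frac{\Psi_w(s)\Psi_w(t)}{\int\Psi_w^2w},\qquad|\Psi_w|\le|\Psi|+4\kappa\|\Psi\|_1,\qquad\int\Psi_w^2w\ge\gamma/\kappa .
$$
This proves the bound on $\Pi$, and also $\|R(\cdot,0)\|_\infty\le C\kappa^3(1+\beta_0^2/\gamma)$.

Let $R^*$ be the kernel for $w\equiv1$. Since $R(0,0)=\sup_{v\in V}v(0)^2/\int v^2w$ and $w\le1$, we have $R(0,0)\ge R^*(0,0)=4+\beta_0^2/\gamma$. The endpoint $1$ is treated in the same way.

Finally, $R^*(0,1)=-2+\beta_0\beta_1/\gamma\in[-2,\frac72]$, and the reproducing property gives
$$
R(0,1)-R^*(0,1)=\int_0^1R(0,t)R^*(t,1)(1-w(t))\,dt .
$$
By symmetry we may assume $\beta_1\le\beta_0$, so that $|R^*(t,1)|\le4+2\beta_0\beta_1/\gamma\le15$. As $1-w\le(\kappa-1)w$, the bound on $\Pi$ shows that the integral is at most $C\kappa^3(\kappa-1)$ in absolute value.

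*Case (b).* Repeat the argument with $N$ in place of $\Psi$, and with $\Pi_0$ the projection onto the constants. We have $\|N\|_\infty\le4\beta_0$, $\|N\|_1\le\beta_1$ and $\int(N-\Pi_0N)^2w\ge\gamma/\kappa$, which gives the bound on $\Pi$. Since $N$ is non-increasing and vanishes on $[\frac12,1]$, we have $0\le\Pi_0N\le\frac\kappa{\kappa+1}N(0)$. Hence $|N-\Pi_0N|\le\kappa(N(0)-\Pi_0N)$, and $|R(\cdot,0)|\le\kappa R(0,0)$. ∎

**Proof of Lemma 4.3.** Assume $\rho\not\equiv0$, and let $\chi(x)=\int_0^x(x-t)\rho(t)w(t)\,dt$. Orthogonality gives $\chi'(1)=0$ and $\int\chi\,d\nu=0$, and in case (a) also $\chi(1)=0$. Integration by parts gives $\int\chi\theta\,d\nu=\int\rho^2w>0$. So $\chi$ takes both signs.

The derivative $\rho'$ is first non-increasing and then non-decreasing. Suppose that $\chi(x_1)>0>\chi(x_2)$ for some $x_1<x_2$. In case (a), $\chi'$ would have the successive signs $0,+,-,+,0$, so $\rho$ would have the signs $+,-,+,-$, and $\rho'$ the signs $-,+,-$. In case (b), the same reasoning gives $\rho'$ the signs $-,+,0$. Both are impossible. Hence there is $s\in(0,1)$ with $\chi\le0$ on $[0,s]$ and $\chi\ge0$ on $[s,1]$. This gives $\rho(0)\le0$, and $\rho(1)\ge0$ in case (a).

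Let $M=\max\rho$, which is positive because $\int\rho w=0$. Let $x^*$ be the first maximum point, and suppose that $x^*<1$, which is automatic in case (b). Then $\rho'(x^*-)>0\ge\rho'(x^*+)$. So $\theta(x^*)<0$, and $\rho$ is concave and strictly increasing on $[0,x^*]$.

For almost every $t$ we can write $\rho'(t)\mathbf 1\{t<x^*\}=\int_{(t,1)}\widetilde\theta\,d\nu$, where $\widetilde\theta=-\theta$ on $(0,x^*)$, $\widetilde\theta(x^*)\in(0,-\theta(x^*)]$, and $\widetilde\theta=0$ beyond $x^*$. The function $\widetilde\theta$ is non-increasing. Therefore
$$
\int_0^{x^*}\rho(M-\rho)w=\int_0^{x^*}\chi'\rho'=\int\chi\,\big(\widetilde\theta-\widetilde\theta(s)\big)\,d\nu\le0 .
$$
Substitute $y=\rho(x)$ on the left and put $d=-\rho(0)$. Since $1/\rho'$ is non-decreasing,
$$
\frac{M^3}6=\int_0^My(M-y)\,dy\le\kappa\int_{-d}^0|y|(M-y)\,dy=\kappa\Big(\frac{Md^2}2+\frac{d^3}3\Big).
$$
Thus $M\le3\kappa d$.

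In case (a), applying this also to $-\rho(1-\cdot)$ completes the proof. In case (b), $\rho$ is unimodal, so its minimum is attained at an endpoint, and $\int\rho w=0$ gives $\rho(1)\ge-\kappa M$. ∎

## B Additional material for Section 5

**Proof of Lemma 5.1.** Let $D_j=[2^{-j-1},2^{-j}]$ for $j\ge1$, and let $m_j=\min_{D_j}J$. By (2), $J\le2m_j$ and $|J'|\le2^{j+2}m_j$ on $D_j$.

As long as $k_j=\lfloor k2^{-j/3}\rfloor\ge1$, cut $D_j$ into at most $2k_j$ cells of length at most $2^{-j-1}/k_j$, in the interior of which the monotone function $J'$ oscillates by at most $2^{j+3}m_j/k_j$. Linear interpolation on these cells has relative error at most $4/k_j^2$. Proceed symmetrically on $[\frac12,1]$, and interpolate linearly on the two remaining end intervals, which have length at most $k^{-3}$.

The interpolant $\widetilde J$ is concave, lies between $0$ and $J$, and has at most $Ck$ pieces. Moreover, $\varepsilon(\widetilde J)\le C\sum_j2^{-j}k_j^{-2}+2k^{-3}\le Ck^{-2}$. ∎

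**Proof of Lemma 5.2.** Let $\epsilon=\|P-Q\|_\infty>0$, and use the blocks $B_j$ from the proof of Theorem 5.3. The complement of the blocks with $\pi_j\ge16\epsilon$ has mass at most $C\epsilon$ under both laws.

Fix one of these blocks. Rescale it to $[0,1]$, divide both measures by $\pi_j$, and put $\epsilon'=\epsilon/\pi_j$. The lengths and the $Q$-masses of $B_{j-2},\dots,B_{j+2}$ now lie in $[c,C]$. So $q\ge c$ at some point of each of $B_{j\pm2}$, and hence on $B_{j-1}\cup B_j\cup B_{j+1}$. Log-concavity and the mass bound then give $q\le C$ on that set. Consequently $|(\log q)'|\le C$ on $B_j$, and $q'=q\,(\log q)'$ has total variation at most $C$ there. The same statements hold for $p$.

Let $D=Q-P$, so that $|D|\le\epsilon'$. Divide $[0,1]$ into cells of length $s\asymp\epsilon'^{1/3}$. On each cell, $|D''|$ is at most $C\epsilon'/s^2$ plus the variation of $D''$ on that cell. Hence $\|D''\|_1\le C\epsilon'^{1/3}$, and $\|D'\|_\infty\le2\epsilon'+\|D''\|_1$. Integration by parts gives $\int_0^1D'^2\le C\epsilon'^{4/3}$.

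Since $(\sqrt p-\sqrt q)^2\le(p-q)^2/p$, the block contributes at most $C\pi_j(\epsilon/\pi_j)^{4/3}$ to $d_H^2(p,q)$. These contributions form two geometric series with sum at most $C\epsilon$. ∎
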